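\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Xr}{\mathcal{X}_{\mathrm{reg}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title[Calder\'on--Zygmund estimates for weak optimal transport]{Calder\'on--Zygmund estimates for weak optimal transport with unnormalized kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

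\begin{abstract}
We prove an a priori estimate for weak optimal transport with unnormalized kernels and conical costs in $\R^d$. The target is any probability measure whose support is compact, spans $\R^d$ and lies in an open linear half-space. We work near points where the source density is bounded from below, the optimal map does not vanish, and the cost is $C^2$, strongly convex in its second variable and twisted. There, the distribution of the optimal map and the Hessian of the dual potential are majorized, in the sense of Hardy, Littlewood and P\'olya, by a multiple of the angular part of the target. An angular density in $L^p$ thus gives a $W^{2,p}$ estimate on the corresponding range of the map, for every $1\leq p\leq\infty$, without continuity of the densities or the Ma--Trudinger--Wang condition. At these points the map is a local homeomorphism if $p\geq d/2$, and its inverse is H\"older with exponent $(2p-d)/(2p+d-2)$ if $p>d/2$. The threshold and the exponent are sharp. The method also gives local $L^p$ bounds for Wasserstein projections in the convex order with a compactly supported target, and interior $W^{2,p}$ regularity in the quadratic Rochet--Chon\'e problem for a $W^{1,p}$ density bounded away from zero and infinity.
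\end{abstract}
\maketitle

\section*{Introduction}

This paper develops an $L^p$ regularity theory for the weak transport problem with unnormalized kernels of Chon\'e, Gozlan and Kramarz \cite{CGK23}.

Let $\mu$ and $\nu$ be probability measures on compact subsets $\X$ and $\Y$ of $\R^d$. In weak optimal transport \cite{GRST17}, one minimizes $\int c(x,q^x)\,\mu(dx)$ among probability kernels $q$ such that $\mu q=\nu$. The variant studied in \cite{CGK23} lets $q^x$ have any finite mass. Its main instance is the \emph{conical} problem
\begin{equation}\label{eq:primal}
\inf_{\mu q=\nu}\int F\big(x,S(x)\big)\,\mu(dx),\qquad S(x)=\int y\,q^x(dy),
\end{equation}
where $F$ is convex in its second variable. It comes from the labor market model of \cite{CK21}. A firm with technology $x$ hires workers $q^x$, whose skill vectors add up to $S(x)$, and produces $-F(x,S(x))$. A dual optimizer is a convex positively $1$-homogeneous function $\varphi$, the wage schedule, and $S(x)$ minimizes $\varphi+F(x,\cdot)$.

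Existence, duality and the relation between $S$ and $\varphi$ are established in \cite{CGK23}; see \cite{ST23} for the associated Strassen theorem in full generality, and \cite{BBP19,GJ20,BPRS25} for probability kernels. What can be said about the regularity of the solution? The difficulty is that there is no Monge--Amp\`ere equation to start from. The measure $S_\#\mu$ is an unknown, which is only dominated by $\nu$ against convex positively $1$-homogeneous functions. Such a domination says nothing about concentration, since a Dirac mass satisfies it. Wherever $\varphi$ is affine, firms can mix different workers, and nothing obvious prevents many firms from choosing nearly the same mixture.

We show that this does not happen: \emph{firms are, up to a constant, no more concentrated than workers}. Suppose that the support of $\nu$ spans $\R^d$ and lies in $\{y_d>0\}$. Let $\hat\nu$ be the distribution of the skill profile $(y_1,\ldots,y_{d-1})/y_d$ under the measure $y_d\,\nu(dy)$. Call a type $x$ \emph{regular} if $\mu$ is bounded from below by a positive multiple of Lebesgue measure near $x$, if $S(x)\neq0$, and if $F$ is $C^2$ near $(x,S(x))$ with $D^2_{zz}F$ positive definite and $D^2_{xz}F$ invertible. For the CES technologies of Section \ref{sec:reg}, only the condition on $\mu$ has to be checked. Write $\alpha\prec\beta$ if, for every level $t>0$, the measure $\alpha$ has no more mass above $t$ times Lebesgue measure than $\beta$ has.

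Our first result, Theorem \ref{thm:main}, states that for every compact set $K$ of regular types
\begin{equation}\label{eq:intro}
S_\#(\ind_K\,dx)\prec C\hat\nu\qquad\text{and}\qquad \ind_{S(K)}\det(I+D^2\varphi)\,dz\prec C\hat\nu .
\end{equation}
No density is assumed for $\nu$. The constant depends only on $d$, on the aperture of the cone generated by $\Y$ and on the bounds that quantify regularity. If $\hat\nu$ has a density $g$, then the Hessian of $\varphi$ has no singular part on $S(K)$ in the interior of this cone, and
\[
\|D^2\varphi\|_{L^p(S(K))}\leq\|\det(I+D^2\varphi)\|_{L^p(S(K))}\leq C\|g\|_{L^p},\qquad 1\leq p\leq\infty,
\]
with $C$ independent of $p$.

Classical optimal transport behaves differently. Caffarelli's $W^{2,p}$ estimate \cite{Caf90} needs densities of small oscillation. Under two-sided bounds alone, the Monge--Amp\`ere equation has a $W^{2,1}$ theory \cite{DPF13}, but Wang's examples \cite{Wan95} exclude any fixed $p>1$. Even continuity of the map requires a convexity assumption on the target \cite{Caf92a} and the Ma--Trudinger--Wang condition on the cost \cite{MTW05,Loe09}. None of these assumptions is needed for \eqref{eq:intro}. The estimate also covers $p=1$ and $p=\infty$, where the Calder\'on--Zygmund inequality for the Laplacian fails.

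Our second result, Theorem \ref{thm:holder}, determines the integrability needed for nearby regular firms to hire different aggregate skills. If $g\in L^p$ with $p\geq d/2$, then $S$ is a local homeomorphism on the set of regular types and $\varphi$ is $C^1$ on its image. If $p>d/2$, then $\nabla\varphi$ and the local inverses of $S$ are H\"older continuous there, with exponent
\[
\alpha_p=\frac{2p-d}{2p+d-2}.
\]
Neither $d/2$ nor $\alpha_p$ can be improved, even for the quadratic cost and a uniform source (Theorem \ref{thm:sharp}).

Our third group of results concerns two older problems with convex potentials. The first is the Wasserstein projection in the convex order \cite{GJ20,ACJ20,KR24}. Theorem \ref{thm:proj} gives the density estimate in \eqref{eq:intro} for compactly supported targets, with the optimal dependence on the scale. The second is the quadratic screening problem of Rochet and Chon\'e \cite{RC98}. For a positive Lipschitz density of agents, its solution is $C^1$ \cite{RC98,CLR01} and locally $C^{1,1}$, by unpublished work of Caffarelli and Lions which McCann, Rankin and Zhang \cite{MRZ23} present and extend; see \cite{CFZ26} for boundary regularity in the plane. Theorem \ref{thm:RC} shows that a density in $W^{1,p}$, bounded away from zero and infinity, gives a solution in $W^{2,p}_{\mathrm{loc}}$ for every $p\geq1$. To our knowledge, the estimates for $p<\infty$ are new in all three problems.

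Let us describe the proof and what it owes to earlier work. Caffarelli and Lions compare a convex minimizer with its maximum with one affine function. This bounds the curvature by an average of the data over a long and thin set, which is enough for bounded data. For unbounded data, one has to control how these sets overlap. We use many affine functions at once, chosen so that they cut centered sections \cite{Caf92b}. Their union is estimated with Macbeath regions, as in the cap covering technique of \cite{ELR70,BL88}. As their height tends to zero, the sections collapse onto segments along which a large Hessian remains large, and this lets us absorb the volume of the union. This last property is a weak form of the concavity of the inverse Hessian along faces, which goes back at least to \cite{ALL97}. It was recently used by Xi \cite{Xi26} for Christoffel--Minkowski problems, and by Ruan \cite{Rua26}, following Gozlan, for contraction theorems. Those works assume convexity properties of the data. The passage from an $L^p$ bound to a H\"older estimate is a volume comparison in the manner of Loeper \cite{Loe09} and Liu \cite{Liu09}. The same integrability threshold appears in \cite{Liu09} for classical transport in dimension $d-1$, under the strong Ma--Trudinger--Wang condition.

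All our estimates are interior ones; Remark \ref{rem:boundary} gives an example of failure at the boundary. We make no claim about the wage outside the cone generated by the skills that regular firms choose.

Section \ref{sec:1} sets the framework and states the main estimate. Section \ref{sec:2}, which involves no transport problem, contains the core of the argument. The main estimate is proved in Section \ref{sec:3}, and Section \ref{sec:4} treats the critical exponent. Section \ref{sec:5} deals with the two other problems. Two technical lemmas are proved in the Appendix.

\tableofcontents

\section{Framework and main estimate}\label{sec:1}
We first recall the optimality conditions for \eqref{eq:primal}, then define regular types and state the main theorem. Throughout, $|E|$ is the Lebesgue measure of $E$ in its ambient space, $B(x,r)$ is an open ball, and a convex body is a compact convex set with nonempty interior.

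\subsection{The conical transport problem}
Let $d\geq2$ and $n=d-1$. Let $\mu$ be a probability measure on a compact set $\X\subset\R^d$. Let $\nu$ be a probability measure on $\R^d$ whose support $\Y$ is compact, spans $\R^d$ and satisfies $0\notin\mathrm{co}(\Y)$. We choose orthonormal coordinates $y=(y',y_d)$ in which $y_d>0$ on $\Y$. The conical hull $\Z$ of $\Y$ is then the cone over the convex body
\[
\Omega=\{u\in\R^n:(u,1)\in\Z\}.
\]
The \emph{angular part} of $\nu$ is the finite measure $\hat\nu$ on $\Omega$ defined by
\[
\int \Theta\,d\hat\nu=\int y_d\,\Theta(y'/y_d)\,\nu(dy).
\]
It has an $L^p$ density if $\nu$ has one, either on $\R^d$ or on the hyperplane $\{y_d=1\}$.

The function $F:\X\times\Z\to\R$ is lower semicontinuous, convex in $z$, and bounded from below by a multiple of $-(1+|z|)$. Let $q$ be a nonnegative kernel with $\mu q=\nu$, and let $S(x)=\int y\,q^x(dy)$. Let $\varphi:\Z\to\R\cup\{+\infty\}$ be lower semicontinuous, convex, positively $1$-homogeneous and $\nu$-integrable. We extend $\varphi$ by $+\infty$ outside $\Z$. Its domain is a convex cone of full $\nu$-measure, so it contains $\inter\Z$. With $Q_F\varphi(x)=\inf_{z\in\Z}\{\varphi(z)+F(x,z)\}$, Jensen's inequality gives
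\[
\int Q_F\varphi\,d\mu-\int\varphi\,d\nu\leq\int\big(\varphi(S)+F(x,S)\big)\,d\mu-\int\varphi\,d\nu\leq\int F(x,S)\,d\mu .
\]
We call $(q,\varphi)$ an \emph{optimal pair} if these three quantities are finite and equal. When they are finite, this amounts to
\begin{equation}\label{eq:opt}
S(x)\text{ minimizes }\varphi+F(x,\cdot)\text{ for $\mu$-a.e. }x,\qquad\text{and}\qquad\int\varphi(S)\,d\mu=\int\varphi\,d\nu .
\end{equation}
Sufficient conditions for the existence of an optimal pair are given in \cite[Theorems 2.2, 5.1 and 5.3]{CGK23}. From now on, one is fixed.

\subsection{Regular types}\label{sec:reg}

\begin{defi}\label{def:reg}
Let $M\geq1$ be such that $|z|\leq Mz_d$ on $\Z$. A type $x_0$ is \emph{$M$-regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $B(x_0,1/M)\subset\X$, and $\mu\geq M^{-1}dx$ on this ball.
\item[(R2)] The function $\varphi+F(x_0,\cdot)$ has a minimizer $z_0$ with $M^{-1}\leq|z_0|\leq M$.
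\item[(R3)] On $B(x_0,1/M)\times B(z_0,1/M)$, the function $F$ has a $C^2$ extension such that
\[
\|D^2F\|\leq M,\qquad D^2_{zz}F\geq M^{-1}I,\qquad|\nabla_zF(x,z)-\nabla_zF(\tilde x,z)|\geq M^{-1}|x-\tilde x|.
\]
\end{itemize}
We denote by $\Xr$ the set of types which are $M$-regular for some $M$.
\end{defi}

Condition (R3) holds for large $M$ as soon as $F$ is $C^2$ near $(x_0,z_0)$, with $D^2_{zz}F$ positive definite and $D^2_{xz}F$ invertible at that point. Lemma \ref{lem:chart} will show that $\Xr$ is open, that one value of $M$ serves on each of its compact subsets, and that the minimizer in (R2) is unique and locally Lipschitz in $x_0$. On $\Xr$ we always take this minimizer as our version of $S$.

Here are two examples. For $F(x,z)=\frac12|x-z|^2$, one has $S(x)=x-p_C(x)$, where $p_C$ is the projection onto a closed convex set $C$ \cite[Theorem 5.7]{CGK23}. Every point outside $C$ that satisfies (R1) for some $M$ is regular.

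Next, let $\X,\Y\subset(0,\infty)^d$ and consider the CES technology
\begin{equation}\label{eq:CES}
F(x,z)=-\Big(\sum_{i=1}^dx_iz_i^\sigma\Big)^{\eta/\sigma},\qquad0<\sigma,\eta<1 .
\end{equation}
By \cite[Theorem 5.3]{CGK23}, there is an optimal pair with $\varphi>0$ on $\Z\setminus\{0\}$. Since $\eta<1$, the function $\varphi+F(x,\cdot)$ is coercive and takes negative values, so it has a nonzero minimizer. On the open orthant, $D^2_{zz}F$ is positive definite. Up to a diagonal matrix, $x\mapsto\nabla_zF(x,z)$ is the map $x\mapsto(\sum_i x_iz_i^\sigma)^{\eta/\sigma-1}x$, which is a diffeomorphism of the orthant. Hence every type that satisfies (R1) for some $M$ is regular.

\subsection{The majorization theorem}
For a nonnegative Borel measure $\alpha$ on a Euclidean space and $t>0$, set
\[
e_t(\alpha)=\sup\{\alpha(E)-t|E|:E\text{ Borel},\ |E|<\infty\}.
\]
If $\alpha$ is finite, with Lebesgue decomposition $\rho\,dx+\alpha^s$, then $e_t(\alpha)$ is $\int(\rho-t)_+\,dx$ plus the mass of $\alpha^s$. We write $\alpha\prec\beta$ if $e_t(\alpha)\leq e_t(\beta)$ for all $t>0$. The two measures may live in different dimensions. This relation is transitive. Since $e_{Ct}(C\beta)=Ce_t(\beta)$ and $e_t$ is convex, it has the following properties.
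\begin{itemize}
\item[(M1)] If $e_{at}(\alpha)\leq b\,e_t(\beta)$ for all $t>0$, then $\alpha\prec\max(a,b)\,\beta$.
\item[(M2)] If $\alpha_1,\ldots,\alpha_k\prec\beta$, then $\alpha_1+\cdots+\alpha_k\prec k\beta$.
\item[(M3)] If $\alpha\prec g\,dx$ with $g\in L^1$, then $\alpha$ has a density $\rho$, and $\int\Phi(\rho)\leq\int\Phi(g)$ for every convex nondecreasing $\Phi:\R_+\to\R_+$ with $\Phi(0)=0$.
\end{itemize}
For (M3), let $t\to\infty$ to get $\alpha^s=0$, and write $\Phi$ as a mixture of the functions $(\,\cdot-t)_+$, $t\geq0$.

In the next statement, $D^2\varphi(z)$ is the Hessian in the sense of Alexandrov, which exists almost everywhere in $\Z$.

\begin{thm}\label{thm:main}
Let $(q,\varphi)$ be an optimal pair and let $K$ be a compact set of $M$-regular types. There is a constant $C$, depending only on $d$ and $M$, such that
\[
S_\#(\ind_K\,dx)\prec C\hat\nu\qquad\text{and}\qquad\ind_{S(K)}\det(I+D^2\varphi)\,dz\prec C\hat\nu .
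\]
If $\hat\nu$ is absolutely continuous, then the singular part of the distributional Hessian of $\varphi$ vanishes on $S(K)\cap\inter\Z$.
\end{thm}

The norm of a positive semidefinite matrix $H$ is at most $\det(I+H)$. So (M3) gives the following consequence.

\begin{cor}\label{cor:Lp}
In the setting of Theorem \ref{thm:main}, suppose that $\hat\nu$ has a density $g\in L^p$, with $1\leq p\leq\infty$. Then $S_\#(\ind_K\,dx)$ has a density $\rho$, and
\[
\|\rho\|_{L^p}\leq C\|g\|_{L^p},\qquad\|\det(I+D^2\varphi)\|_{L^p(S(K))}\leq C\|g\|_{L^p}.
\]
Moreover, $\varphi\in W^{2,p}_{\mathrm{loc}}(V)$ for every open set $V\subset S(K)$.
\end{cor}

\section{Convex perturbations of a convex function}\label{sec:2}
In this section, $\Omega$ is any convex body of $\R^n$, $n\geq1$, of diameter at most $R$. The function $\psi:\R^n\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, with $\inter\Omega\subset\mathrm{dom}\,\psi\subset\Omega$. We construct perturbations of $\psi$ which are concentrated where its Hessian is large, and deduce a majorization principle. Constants denoted by $C_n$ depend only on $n$ and may change from line to line.

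\subsection{Curvature along segments}
Let $\pi(w)$ be the minimizer of $\psi+\frac12|\cdot-w|^2$. Thus $\pi(w)=u$ if and only if $w-u\in\partial\psi(u)$. Both $\pi$ and $w\mapsto w-\pi(w)$ are $1$-Lipschitz. Define a measure on $\Omega$ by
\[
m(E)=|\pi^{-1}(E)| .
\]
On $\inter\Omega$, it is the Monge--Amp\`ere measure of $\psi+\frac12|\cdot|^2$.

Fix a Borel set $A\subset\inter\Omega$ of full measure on which $\psi$ has a second order Taylor expansion, and put $J=\det(I+D^2\psi)$ on $A$. With $\delta^2\psi(u;v)=\psi(u+v)+\psi(u-v)-2\psi(u)$, let
\[
\Sigma=\Big\{u\in\inter\Omega:\limsup_{v\to0}|v|^{-2}\delta^2\psi(u;v)=\infty\Big\}.
\]

\begin{lem}\label{lem:sing}
On $\inter\Omega$, the absolutely continuous parts of the measures $m$ and $\Delta\psi$ have densities $J$ and $\tr D^2\psi$. Their singular parts are concentrated on $\Sigma$.
\end{lem}
This lemma is standard, and its proof is recalled in the Appendix.

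For a compact set $E\subset\inter\Omega$ and $h\geq0$, let $E_h$ be the set of points $\tilde u\in\Omega$ for which there exists $u\in E$ such that
\begin{equation}\label{eq:Eh}
\psi(\tilde u)+n\,\psi\Big(u-\frac{\tilde u-u}{n}\Big)\leq(n+1)\big(\psi(u)+h\big).
\end{equation}
The pairs $(u,\tilde u)\in E\times\Omega$ satisfying \eqref{eq:Eh} form a compact set, because $\psi$ is lower semicontinuous, and continuous on $E$. So the sets $E_h$ are compact and decrease to $E_0$ as $h\downarrow0$. In particular,
\begin{equation}\label{eq:collapse}
|E_h\setminus E_0|\longrightarrow0\qquad\text{as }h\downarrow0.
\end{equation}
The set $E_0$ may be much larger than $E$, but it inherits its curvature.

\begin{lem}\label{lem:prop}
Suppose that $u\in\inter\Omega$ and $\tilde u$ satisfy \eqref{eq:Eh} with $h=0$. Then $\partial\psi(u)\subset\partial\psi(\tilde u)$. If $\tilde u\in A$, then $u\notin\Sigma$. If both points are in $A$, then $D^2\psi(u)\leq(n+1)D^2\psi(\tilde u)$.
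\end{lem}
\proof
Let $u^*=u-(\tilde u-u)/n$, so that $(n+1)u=\tilde u+nu^*$. For $\xi\in\partial\psi(u)$, the nonnegative function $k=\psi-\psi(u)-\xi\cdot(\,\cdot-u)$ satisfies $k(\tilde u)+nk(u^*)\leq0$. Hence $k(\tilde u)=0$, that is $\xi\in\partial\psi(\tilde u)$. By convexity,
\[
(n+1)\psi(u\pm v)\leq\psi\big(\tilde u\pm(n+1)v\big)+n\psi(u^*).
\]
Together with \eqref{eq:Eh}, this gives $(n+1)\,\delta^2\psi(u;v)\leq\delta^2\psi(\tilde u;(n+1)v)$. The last two claims follow by letting $v\to0$.
\endproof

\subsection{Construction of test functions}
A bounded Borel function $\Theta:\Omega\to\R_+$ is called \emph{admissible} if $\psi+h\Theta$ is convex on $\Omega$ for some $h>0$. For instance, $\ind_{\partial\Omega}$ is admissible, since it is convex on $\Omega$. So is any positive multiple of $(\ell-\psi)_+$, where $\ell$ is a maximum of finitely many affine functions.

\begin{prop}\label{prop:test}
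Let $u_0\in\R^n$, $0<r\leq R$ and $B'=\overline{B}(u_0,2r)$. Let $E\subset B(u_0,r)\cap\inter\Omega$ be compact and nonempty, and let $\ep>0$. There exist $h\in(0,1]$ and finitely many affine functions $\ell_j$, each larger than $\psi$ at some point of $E$, such that
\[
\Theta=\frac1h\big(\max_j\ell_j-\psi\big)_+
\]
has the following properties.
\begin{itemize}
\item[$(i)$] $\Theta\leq n+1$ everywhere and $\Theta\geq1/2$ on $E$.
\item[$(ii)$] $|\{\Theta>0\}\setminus E_0|\leq\ep$.
\item[$(iii)$] The set $\{\Theta>0\}$ is covered by finitely many convex bodies $G_i$, each meeting $E$, with
\[
\sum_i|G_i|\leq C_n\Big(\frac Rr\Big)^n\int_{B'}\Theta\,du .
\]
\end{itemize}
\end{prop}

We will use the following classical fact. If $a$ is the centroid of a convex body $D\subset\R^k$, then
\begin{equation}\label{eq:centroid}
a-\frac{b-a}{k}\in D,\qquad\forall b\in D .
\end{equation}

\proof
\textbf{Step 1: centered sections.} Fix $u\in E$ and $h>0$. For $\xi\in\R^n$, put $\ell_\xi(v)=\psi(u)+h+\xi\cdot(v-u)$. The function $\xi\mapsto\int(\ell_\xi-\psi)_+\,dv$ is finite and convex. It is coercive because $\psi$ is bounded near $u$. The set $\{\ell_\xi=\psi\}$ lies in the boundary of the convex body $\{\psi\leq\ell_\xi\}$, so this function is differentiable, with gradient $\int_{\{\psi\leq\ell_\xi\}}(v-u)\,dv$. A minimizer therefore gives an affine function $\ell^u$ such that $\ell^u(u)=\psi(u)+h$ and $u$ is the centroid of $D^u=\{\psi\leq\ell^u\}$.

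Let $\tilde u\in D^u$. By \eqref{eq:centroid}, $u^*=u-(\tilde u-u)/n$ belongs to $D^u$. Thus $\psi(\tilde u)+n\psi(u^*)\leq(n+1)\ell^u(u)$, which is \eqref{eq:Eh}. Also, the concavity of $\ell^u-\psi$ gives $h\geq(\ell^u-\psi)(\tilde u)/(n+1)$. We have shown that
\[
D^u\subset E_h\qquad\text{and}\qquad\ell^u-\psi\leq(n+1)h .
\]
By \eqref{eq:collapse}, we can choose $h\leq1$ with $|E_h\setminus E_0|\leq\ep$. The open sets $\{\ell^u-\psi>h/2\}\cap\inter\Omega$ cover $E$. Take a finite subcover, given by points $u_j$, and put $\ell_j=\ell^{u_j}$ and $D_j=D^{u_j}$. Then $(i)$ and $(ii)$ hold.

\noindent\textbf{Step 2: caps and Macbeath regions.} In $\R^{n+1}$, consider the closed convex set and the convex bodies
\[
\mathcal K=\{(v,s):v\in B',\ s\geq\psi(v)\},\qquad\mathcal C_j=\{(v,s)\in\mathcal K:s\leq\ell_j(v)\}.
\]
Let $a_j$ be the centroid of $\mathcal C_j$, let $N_j=(\mathcal K-a_j)\cap(a_j-\mathcal K)$, and put $\kappa=1/(n+1)\leq1/2$. The set $N_j$ is closed, convex and symmetric. We claim that
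\begin{equation}\label{eq:sandwich}
a_j+\kappa N_j\subset\mathcal C_j\subset a_j+(n+1)N_j .
\end{equation}
The second inclusion follows from \eqref{eq:centroid}. For the first, let $\theta(v,s)=\ell_j(v)-s$. The maximum $\theta_{\max}$ of this affine function on $\mathcal K$ is attained in $\mathcal C_j$. Applying \eqref{eq:centroid} to a maximum point gives $\kappa(\theta_{\max}-\theta(a_j))\leq\theta(a_j)$. If $b\in N_j$, then $a_j+\kappa b\in\mathcal K$ and
\[
\theta(a_j+\kappa b)=\theta(a_j)-\kappa\big(\theta(a_j-b)-\theta(a_j)\big)\geq\theta(a_j)-\kappa\big(\theta_{\max}-\theta(a_j)\big)\geq0 .
\]
This proves \eqref{eq:sandwich}.

Next, suppose that $a_i+\kappa N_i$ and $a_j+\kappa N_j$ share a point $c=a_i+\kappa b_i=a_j+\kappa b_j$. For $b\in N_j$, the point $c\pm(1-\kappa)b=\kappa(a_j+b_j)+(1-\kappa)(a_j\pm b)$ is in $\mathcal K$. Hence so is
\[
a_i\pm\frac{1-\kappa}{1+\kappa}\,b=\frac{\big(c\pm(1-\kappa)b\big)+\kappa(a_i-b_i)}{1+\kappa}.
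\]
Therefore $N_j\subset3N_i$, and $a_j-a_i=\kappa(b_i-b_j)\in2N_i$. With \eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:engulf}
\mathcal C_j\subset a_i+(3n+5)N_i .
\end{equation}

\noindent\textbf{Step 3: the covering.} Select a maximal family of indices $i$ for which the sets $a_i+\kappa N_i$ are pairwise disjoint. Denote by $\pr$ the projection $(v,s)\mapsto v$, and for each selected index put
\[
G_i=\pr(a_i)+3(3n+5)\frac Rr\,\pr(N_i).
\]
Every $j$ satisfies \eqref{eq:engulf} for some selected $i$, with $i=j$ if $j$ is selected. For $v\in D_j$, both $u_j$ and $u_j+\frac rR(v-u_j)$ belong to $D_j\cap B'=\pr(\mathcal C_j)$. So $v-u_j\in2(3n+5)\frac Rr\pr(N_i)$, and $D_j\subset G_i$. Thus the sets $G_i$ cover $\{\Theta>0\}$, and $u_i\in G_i\cap E$.

The function $\ell_i-\psi$ is concave and nonnegative on $D_i\cap B'$, and it equals $h$ at $u_i$. Comparison with a cone gives $|\mathcal C_i|\geq\kappa h\,|\pr(\mathcal C_i)|$. Using both inclusions in \eqref{eq:sandwich}, we get
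\[
|\pr(N_i)|\leq C_n|\pr(\mathcal C_i)|\leq\frac{C_n}h|\mathcal C_i|\leq\frac{C_n}h|\kappa N_i| .
\]
The selected sets $a_i+\kappa N_i$ are disjoint subsets of $\bigcup_j\mathcal C_j$, whose volume is $h\int_{B'}\Theta\,du$. Summing over $i$ proves $(iii)$.
\endproof

\subsection{A majorization principle}

\begin{thm}\label{thm:key}
Let $w_0\in\R^n$, $0<r\leq R$, and let $\gamma$ be a finite nonnegative measure on $\Omega$. Suppose that
\begin{equation}\label{eq:H}
\int_{B(w_0,4r)}\Theta(\pi(w))\,dw\leq\int\Theta\,d\gamma\qquad\text{for every admissible }\Theta .
\end{equation}
Then the measure $m_0=\pi_\#(\ind_{B(w_0,r)}\,dw)$ satisfies $m_0\prec C_n(R/r)^n\gamma$.
\end{thm}
\proof
Put $m_1=\pi_\#(\ind_{B(w_0,4r)}\,dw)$, $u_0=\pi(w_0)$ and $B'=\overline B(u_0,2r)$. Fix $t>0$. For a level $T>0$ to be chosen below, let
\[
H=\Sigma\cup\{u\in A:J(u)>T\}.
\]
By Lemma \ref{lem:sing}, $m_0\leq m\leq T\,du$ on $\inter\Omega\setminus H$. Taking $\Theta=\ind_{\partial\Omega}$ in \eqref{eq:H} gives $m_0(\partial\Omega)\leq\gamma(\partial\Omega)\leq e_t(\gamma)$. Hence
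\begin{equation}\label{eq:eT}
e_T(m_0)\leq m_0(H)+e_t(\gamma).
\end{equation}
Let $E$ be a nonempty compact subset of $H\cap\pi(B(w_0,r))$. Note that $E\subset B(u_0,r)$. We claim that
\begin{equation}\label{eq:lower}
m_1\geq(n+1)^{-n}\,T\,du\qquad\text{on }E_0\cap B'.
\end{equation}
Indeed, let $\tilde u\in E_0\cap B'\cap A$, and let $u=\pi(w)\in E$, with $|w-w_0|<r$, be associated with it by \eqref{eq:Eh}. By Lemma \ref{lem:prop}, $u\notin\Sigma$. So $u\in A$ and $J(u)>T$, and the same lemma gives $J(\tilde u)>(n+1)^{-n}T$. It also gives $\nabla\psi(\tilde u)=w-u$. The only point of $\pi^{-1}(\tilde u)$ is thus $w+\tilde u-u$, which lies in $B(w_0,4r)$. Consequently $m_1=m\geq J\,du$ on $E_0\cap B'\cap A$, and \eqref{eq:lower} follows.

Now let $\Theta$ be given by Proposition \ref{prop:test}, and put $a=\int_{B'}\Theta\,du$. By $(i)$, $(ii)$ and \eqref{eq:lower},
\[
\int\Theta\,dm_1\geq\frac12m_0(E)\qquad\text{and}\qquad\int\Theta\,dm_1\geq(n+1)^{-n}\,T\big(a-(n+1)\ep\big).
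\]
By \eqref{eq:H}, $(i)$ and $(iii)$,
\[
\int\Theta\,dm_1\leq(n+1)\,\gamma(\Theta>0)\leq(n+1)\big(e_t(\gamma)+C_n(R/r)^n\,ta\big).
\]
So there is a constant $C_*$, depending only on $n$, such that
\[
m_0(E)+T\big(a-(n+1)\ep\big)\leq C_*e_t(\gamma)+C_*(R/r)^n\,ta .
\]
Choose $T=C_*(R/r)^nt$, which depends neither on $E$ nor on $\ep$. The terms containing $a$ cancel. Letting $\ep\to0$ and taking the supremum over $E$, we find $m_0(H)\leq C_*e_t(\gamma)$. We conclude with \eqref{eq:eT} and (M1).
\endproof

The measure $m_0$ may see only part of the subdifferential of $\psi$ at a given point. The next lemma, proved in the Appendix, shows that this part suffices to exclude a singular Hessian.

\begin{lem}\label{lem:slice}
Let $B$ be an open ball such that $\pi_\#(\ind_B\,dw)$ is absolutely continuous. Then the singular part of the distributional Hessian of $\psi$ vanishes on $\pi(B)\cap\inter\Omega$.
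\end{lem}

\section{Proof of the main estimate}\label{sec:3}
We return to the framework of Section \ref{sec:1} and apply Section \ref{sec:2} to $\psi(u)=\varphi(u,1)$, with $R=2M$. The cost function disappears after a bi-Lipschitz change of variables, which is why no curvature condition is needed. In this section, positive constants $c,C,L,r$ depend only on $d$ and $M$.

\subsection{A normal form near a regular type}
A vector $P$ belongs to $\partial\varphi(z)$ if and only if the linear form it defines is below $\varphi$ and agrees with $\varphi$ at $z$. Hence, for $\tau>0$,
\begin{equation}\label{eq:subdiff}
\partial\varphi\big(\tau(u,1)\big)=\{(\xi,-\psi^*(\xi)):\xi\in\partial\psi(u)\}.
\end{equation}
The Legendre transform $\psi^*$ is $M$-Lipschitz, since $\Omega\subset\overline B(0,M)$.

\begin{lem}\label{lem:chart}
Let $x_0$ be $M$-regular and let $U=B(x_0,1/(2M^3))$. Every $x\in U$ is $2M$-regular, and $\varphi+F(x,\cdot)$ has a unique minimizer $S(x)$. Moreover,
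\[
S(x)=\tau(x)\big(\pi(w(x)),1\big),\qquad x\in U,
\]
where $1/(2M^2)\leq\tau\leq2M$ and $\Xi=(\tau,w):U\to\R\times\R^n$ is an $L$-bi-Lipschitz embedding.
\end{lem}
\proof
Let $V=\overline B(z_0,1/(2M))$. For $x\in U$, the function $\varphi+F(x,\cdot)$ has a unique minimizer $S(x)$ on $V$, and $S(x_0)=z_0$. The vector $P(x)=-\nabla_zF(x,S(x))$ is a subgradient at $S(x)$ of the restriction of $\varphi$ to $V$. Monotonicity of subgradients and (R3) give
\[
M^{-1}|S(x)-S(\tilde x)|^2\leq M|x-\tilde x|\,|S(x)-S(\tilde x)| .
\]
So $S$ is $M^2$-Lipschitz and $S(U)\subset\inter V$. By convexity, $S(x)$ is then the unique minimizer on $\Z$, and $P(x)\in\partial\varphi(S(x))$. It also follows that $x$ is $2M$-regular. By (R3) again, $P$ is Lipschitz and
\[
M^{-1}|x-\tilde x|\leq|P(x)-P(\tilde x)|+M|S(x)-S(\tilde x)| .
\]
Thus $x\mapsto(S(x),P(x))$ is bi-Lipschitz.

By \eqref{eq:subdiff}, we can write $S=\tau(u,1)$ and $P=(\xi,-\psi^*(\xi))$ with $\xi\in\partial\psi(u)$. The bounds on $\tau$ follow from $|S|/M\leq\tau\leq|S|$. Put $w=u+\xi$. Then $(\tau,w)$ is a Lipschitz function of $(S,P)$. Conversely, $u=\pi(w)$ and $\xi=w-\pi(w)$, so $(S,P)$ is a Lipschitz function of $(\tau,w)$.
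\endproof

By invariance of domain, $\Xi(U)$ is open. Its boundary is at distance at least $1/(2M^3L)$ from $(\tau_0,w_0)=\Xi(x_0)$. We can therefore fix $r\leq1$ such that
\begin{equation}\label{eq:box}
I_0\times B(w_0,4r)\subset\Xi(U),\qquad I_0=(\tau_0-r,\tau_0+r).
\end{equation}

\begin{lem}\label{lem:m0}
With this notation, the measure $m_0=\pi_\#(\ind_{B(w_0,r)}\,dw)$ satisfies $m_0\prec C\hat\nu$.
\end{lem}
\proof
Let $\Theta$ be admissible. Set $\tilde\Theta(z)=z_d\Theta(z'/z_d)$ on $\Z\setminus\{0\}$ and $\tilde\Theta(0)=0$. For some $h>0$, the function $\varphi+h\tilde\Theta$ is convex and positively $1$-homogeneous. In finite dimension, Jensen's inequality needs no semicontinuity. Applying it to each $q^x$ and integrating gives
\[
\int(\varphi+h\tilde\Theta)(S)\,d\mu\leq\int(\varphi+h\tilde\Theta)\,d\nu .
\]
The terms in $\varphi$ cancel by \eqref{eq:opt}. Using (R1), Lemma \ref{lem:chart} and \eqref{eq:box}, we obtain
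\[
\int\Theta\,d\hat\nu\geq\int\tilde\Theta(S)\,d\mu\geq\frac1M\int_U\tau(x)\,\Theta\big(\pi(w(x))\big)\,dx\geq c\int_{B(w_0,4r)}\Theta(\pi(w))\,dw .
\]
So Theorem \ref{thm:key} applies with $\gamma=\hat\nu/c$.
\endproof

\subsection{Proof of Theorem \ref{thm:main}}
Let $x_0\in K$ and $U'=\Xi^{-1}(I_0\times B(w_0,r))$. This set contains $B(x_0,r/L)$. Let $\beta$ be the image of $\ind_{I_0}d\tau\otimes m_0$ under the map $(\tau,u)\mapsto\tau(u,1)$, whose Jacobian $\tau^n$ lies between $c$ and $C$ for $\tau\in I_0$. For a Borel set $E\subset\R^d$, put $E^\tau=\{u:\tau(u,1)\in E\}$. Then
\[
\beta(E)=\int_{I_0}m_0(E^\tau)\,d\tau\leq\int_{I_0}\big(e_t(m_0)+t|E^\tau|\big)\,d\tau\leq Ce_t(m_0)+Ct|E| .
\]
By (M1) and Lemma \ref{lem:m0}, $\beta\prec C\hat\nu$.

Since $\Xi$ is bi-Lipschitz, $S_\#(\ind_{U'}dx)\leq C\beta$. Next, $\varphi(z)=z_d\psi(z'/z_d)$, so that
\begin{equation}\label{eq:hess}
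D^2\varphi\big(\tau(u,1)\big)=\tau^{-1}\,\Gamma_u^{\mathsf T}D^2\psi(u)\,\Gamma_u,\qquad u\in A,
\end{equation}
where $\Gamma_u$ is the $n\times d$ matrix $(I,-u)$. It follows that $\det(I+D^2\varphi)\leq CJ(u)$ at this point. Each $u\in A$ has a single preimage under $\pi$, so $m_0=m\geq J\,du$ on $A\cap\pi(B(w_0,r))$. Therefore
\[
\ind_{S(U')}\det(I+D^2\varphi)\,dz\leq C\beta .
\]
This proves both majorizations with $U'$ in place of $K$.

Take a maximal $r/L$-separated subset of $K$. By (R1) and $\mu(\X)=1$, it has at most $C$ elements. The corresponding sets $U'$ cover $K$, and (M2) gives the two majorizations for $K$.

Finally, suppose that $\hat\nu$ is absolutely continuous. Then so is $m_0$, and Lemma \ref{lem:slice} applies to $B(w_0,r)$. Mollifying $\psi$ shows that \eqref{eq:hess} also holds for the distributional Hessians. In the coordinates $(\tau,u)$, the Hessian of $\varphi$ is thus a smooth linear expression in $d\tau\otimes D^2\psi$. So it has no singular part on $S(U')\cap\inter\Z$. \qed

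\section{The critical exponent}\label{sec:4}
We now deduce pointwise regularity from the $L^p$ bound, and show by examples that the result is optimal. Set
\[
\alpha_p=\frac{2p-d}{2p+d-2}=\frac{2p-n-1}{2p+n-1}\quad\text{for }1\leq p<\infty,\qquad\alpha_\infty=1 .
\]

\subsection{Local injectivity and H\"older estimates}

\begin{thm}\label{thm:holder}
Let $(q,\varphi)$ be an optimal pair, and suppose that $\hat\nu$ has a density in $L^p$, with $d/2\leq p\leq\infty$.
\begin{itemize}
\item[$(i)$] The map $S$ is a local homeomorphism from $\Xr$ onto an open subset of $\inter\Z$. On this open set, $\varphi$ is $C^1$ and locally $W^{2,p}$.
\item[$(ii)$] If $p>d/2$, then $\nabla\varphi$ and the local inverses of $S$ are locally $\alpha_p$-H\"older on $S(\Xr)$.
\end{itemize}
\end{thm}
\proof
Fix $x_0\in\Xr$ and keep the notation of Section \ref{sec:3}. By Lemma \ref{lem:m0}, $m_0$ has a density $\rho\in L^p$. Let $w_1,w_2\in B(w_0,r/4)$, and put
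\[
u_i=\pi(w_i),\qquad\xi_i=w_i-u_i,\qquad s=|\xi_2-\xi_1|\leq r/2 .
\]
Suppose that $\ep>0$ satisfies $|u_2-u_1|\leq\ep\leq s$. Put $e=(\xi_2-\xi_1)/s$, $\bar\xi=(\xi_1+\xi_2)/2$ and $h=\ep s$. For every $v$, we have $\psi(u_1+v)-\psi(u_1)\geq\xi_1\cdot v$. We also have
\[
\psi(u_1+v)-\psi(u_1)\geq\xi_1\cdot(u_2-u_1)+\xi_2\cdot(u_1+v-u_2)\geq\xi_2\cdot v-h .
\]
Consequently,
\begin{equation}\label{eq:wedge}
\psi(u_1+v)-\psi(u_1)-\bar\xi\cdot v\geq\frac s2|e\cdot v|-h .
\end{equation}

Denote by $\zeta^\perp$ the component of a vector $\zeta$ orthogonal to $e$, and consider the cylinder
\[
W=\big\{u_1+\bar\xi+\zeta:|e\cdot\zeta|\leq s/4,\ |\zeta^\perp|\leq\sqrt h/2\big\}.
\]
Since $u_1+\bar\xi=w_1+se/2$ and $\sqrt h\leq s$, it is contained in $B(w_0,r)$. Let $w=u_1+\bar\xi+\zeta\in W$ and write $\pi(w)=u_1+v$. Compare $u_1+v$ with $u_1$ in the minimization that defines $\pi(w)$. With \eqref{eq:wedge}, this gives
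\[
\frac s2|e\cdot v|-h+\frac{|v|^2}2\leq\zeta\cdot v\leq\frac s4|e\cdot v|+\frac h4+\frac{|v|^2}4 .
\]
So $\pi(W)$ lies in the cylinder $G=\{u_1+v:|e\cdot v|\leq5\ep,\ |v^\perp|\leq\sqrt{5h}\}$. Therefore
\[
|W|\leq m_0(G)\leq\|\rho\|_{L^p(G)}|G|^{1-1/p}.
\]
Up to dimensional constants, $|W|$ equals $sh^{(n-1)/2}$ and $|G|$ equals $\ep h^{(n-1)/2}$. We arrive at
\begin{equation}\label{eq:hold}
s^{1+\frac{n-1}{2p}}\leq C_n\|\rho\|_{L^p(G)}\,\ep^{1-\frac{n+1}{2p}} .
\end{equation}

If $u_1=u_2$ and $s>0$, we may let $\ep\to0$. The right-hand side of \eqref{eq:hold} then tends to $0$; for $p=(n+1)/2$ this is because $|G|\to0$. This is a contradiction, so $\pi$ is injective on $B(w_0,r/4)$. By Lemma \ref{lem:chart}, $S$ is injective near $x_0$. By invariance of domain, it is a local homeomorphism, and $S(\Xr)$ is open.

The convex set $\pi^{-1}(\pi(w_0))$ has $w_0$ as an isolated point, so it is a singleton. By \eqref{eq:subdiff}, $\varphi$ is differentiable at $S(x_0)$. A differentiable convex function is $C^1$. With Corollary \ref{cor:Lp}, this proves $(i)$.

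Let $p>d/2$ and $w_1\neq w_2$. Either $s<|u_2-u_1|$, or \eqref{eq:hold} applies with $\ep=|u_2-u_1|$. In both cases, $|w_2-w_1|\leq s+|u_2-u_1|$ is bounded by a fixed multiple of $|u_2-u_1|^{\alpha_p}$. By Lemma \ref{lem:chart}, the local inverse of $S$ is $\alpha_p$-H\"older. So is $\nabla\varphi(z)=-\nabla_zF(S^{-1}(z),z)$.
\endproof

\begin{rem}
For the quadratic cost and for the CES costs \eqref{eq:CES}, the map $x\mapsto\nabla_zF(x,z)$ is injective. Under the assumptions of Theorem \ref{thm:holder}, the relation $\nabla\varphi(S(x))=-\nabla_zF(x,S(x))$ then shows that $S$ is injective on the whole of $\Xr$.
\end{rem}

\subsection{Sharpness}

\begin{thm}\label{thm:sharp}
Let $F(x,z)=\frac12|x-z|^2$ and $x_0=(0,\ldots,0,1)$, and let $\mu$ be uniform on $\X=\overline B(x_0,1/4)$. In each of the following cases, there are a measure $\nu$, whose angular part has a density in $L^p$, and an optimal pair for which $x_0$ is regular and the stated property holds.
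\begin{itemize}
\item[$(i)$] If $1\leq p<d/2$: the map $S$ is constant on a nontrivial segment through $x_0$.
\item[$(ii)$] If $d/2\leq p<\infty$ and $\alpha_p<\alpha\leq1$: the local inverse of $S$ is not $\alpha$-H\"older at $S(x_0)$.
\end{itemize}
\end{thm}
\proof
Take $a=0$ in case $(i)$, where necessarily $n\geq2$, and take $a\in(\alpha_p,\alpha)$ in case $(ii)$. In both cases, $a>\alpha_p$. Let $b=2/(1+a)\in(1,2]$. For $u=(u_1,v)\in\R\times\R^{n-1}$, define
\[
\psi(u)=\big(u_1^2+|v|^{2b}\big)^{1/b}.
\]
This is the Euclidean norm of $(|u_1|,|v|^b)$ raised to the power $2/b\geq1$, so it is convex. It is $C^2$ outside the origin, and $\psi(s^bu_1,sv)=s^2\psi(u)$. This scaling gives
\[
\partial_{11}\psi\leq C\psi^{1-b},\qquad\partial_{jj}\psi\leq C\quad(j\geq2),\qquad|\{\psi\leq s\}|=Cs^{(b+n-1)/2}.
\]
By Hadamard's inequality, $J\leq C\psi^{1-b}$ on the unit ball. The condition $a>\alpha_p$ is equivalent to $p(b-1)<(b+n-1)/2$, so $J$ is in $L^p$ on this ball. The set $\partial\psi(0)$ is $\{0\}$ if $a>0$ and $[-1,1]\times\{0\}$ if $a=0$. It is negligible in both cases, so $m=J\,du$.

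Now set $\psi=+\infty$ outside the closed unit ball. Let $\varphi(z)=z_d\psi(z'/z_d)$ on the cone over this ball, with $\varphi(0)=0$ and $\varphi=+\infty$ elsewhere. Let $S(x)$ be the minimizer of $\varphi+F(x,\cdot)$, and define
\[
\nu=S_\#\mu,\qquad q^x=\delta_{S(x)}.
\]
The map $S$ is $1$-Lipschitz and fixes $x_0$. So for $x\in\X$ we have $S(x)=\tau(u,1)$, with $|\tau-1|\leq1/4$ and $|u|\leq1/3$. Since $x-S(x)\in\partial\varphi(S(x))$, formula \eqref{eq:subdiff} gives
\begin{equation}\label{eq:param}
x=\big(\tau u+\xi,\ \tau-\psi^*(\xi)\big),\qquad\xi\in\partial\psi(u).
\end{equation}
Conversely, $S$ sends every such point to $\tau(u,1)$. Thus $x$ is a Lipschitz function of $(\tau,u+\xi)$, and it follows that $\hat\nu\leq C\ind_{\overline B(0,1/3)}\,m$. Hence $\hat\nu$ has a density in $L^p$, and in particular the support of $\nu$ spans $\R^d$. The conditions \eqref{eq:opt} hold, so $(q,\varphi|_\Z)$ is an optimal pair, and $x_0$ is regular.

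In case $(i)$, take $\tau=1$, $u=0$ and $\xi=(s,0)$ in \eqref{eq:param}, with $|s|\leq1/4$. All the resulting points are sent to $x_0$. In case $(ii)$, take $\tau=1$, $u=(s,0)$ and $\xi=((1+a)s^a,0)$, with $s\downarrow0$. The resulting points $x_s$ tend to $x_0$, and satisfy $|S(x_s)-S(x_0)|=s$ and $|x_s-x_0|\geq s^a$.
\endproof

\section{Two other problems with convex potentials}\label{sec:5}
In this section, the tools of Section \ref{sec:2} are applied to probability kernels and to multidimensional screening. The dimension $n\geq1$ is arbitrary.

\subsection{Wasserstein projections in the convex order}
Let $\mu$ and $\nu$ be probability measures on $\R^n$ with finite second moments. We use the following results of Gozlan and Juillet \cite{GJ20}. The problem \eqref{eq:primal} with $F(x,z)=\frac12|x-z|^2$, restricted to probability kernels, has a solution $q$. Its barycenter map $S$ sends $\mu$ to the $W_2$-projection of $\mu$ onto the set of measures dominated by $\nu$ in the convex order. The optimal value equals $\int Q_F\psi\,d\mu-\int\psi\,d\nu$ for some lower semicontinuous convex function $\psi\in L^1(\nu)$, the infimum in $Q_F$ being taken over $\R^n$.

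\begin{thm}\label{thm:proj}
Suppose that the convex hull $\Omega$ of the support of $\nu$ is a convex body of diameter at most $R$. Suppose that $\mu\geq\lambda\,dx$ on $B(x_0,4r)$, with $\lambda>0$ and $0<r\leq R$. Then
\[
S_\#\big(\lambda\ind_{B(x_0,r)}\,dx\big)\prec C_n\Big(\frac Rr\Big)^n\nu .
\]
\end{thm}
\proof
Setting $\psi=+\infty$ outside $\Omega$ can only increase $Q_F\psi$, so it preserves optimality. Then $\inter\Omega\subset\mathrm{dom}\,\psi\subset\Omega$. As in \eqref{eq:opt}, we have $S=\pi$ $\mu$-almost everywhere and $\int\psi(S)\,d\mu=\int\psi\,d\nu$. For admissible $\Theta$, Jensen's inequality applied to $\psi+h\Theta$ gives $\int\Theta(\pi)\,d\mu\leq\int\Theta\,d\nu$. So \eqref{eq:H} holds with $w_0=x_0$ and $\gamma=\nu/\lambda$, and Theorem \ref{thm:key} applies.
\endproof

\begin{rem}\label{rem:boundary}
The factor $(R/r)^n$ is optimal. Indeed, if $\mu$ and $\nu$ are uniform on concentric balls of radii $4r\leq R/2$, then $S$ is the identity.

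The estimate does not extend to the boundary of the support of $\mu$. Let $\mu$ be uniform on the centered disc of radius $10$ in $\R^2$, and let $\nu$ be uniform on $[-1,1]\times[-10,10]$. The increasing map $S_1$ between their first marginals is a contraction, hence the proximal map of a convex function $\psi_1$. The map $S(x)=(S_1(x_1),x_2)$ sends $\mu$ to a measure dominated by $\nu$, as one sees on each vertical line. It is optimal, with dual optimizer $\psi(u)=\psi_1(u_1)$. Since $S_1'$ vanishes at $\pm10$, the density of $S_\#\mu$ is unbounded.
\end{rem}

\subsection{The Rochet--Chon\'e problem}
Let $\Omega\subset\R^n$ be a convex body and let $f$ be the density of agents. The quadratic screening problem of \cite{RC98} consists in minimizing
\begin{equation}\label{eq:RC}
\int_\Omega\Big(\frac12|\nabla\psi(u)|^2-u\cdot\nabla\psi(u)+\psi(u)\Big)f(u)\,du
\end{equation}
among nonnegative convex functions $\psi\in W^{1,2}(\inter\Omega)$.

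\begin{thm}\label{thm:RC}
Suppose that $f\in W^{1,1}(\inter\Omega)$ and $0<\lambda\leq f\leq\Lambda$. Let $\psi$ be a minimizer of \eqref{eq:RC}. For every compact set $K\subset\inter\Omega$, there is a constant $C=C(\Omega,K,\lambda,\Lambda)$ such that
\[
\ind_K\,\Delta\psi\prec C\,\ind_\Omega\big(1+|\nabla f|\big)\,du .
\]
In particular, if $f\in W^{1,p}(\inter\Omega)$ with $1\leq p\leq\infty$, then $\psi\in W^{2,p}_{\mathrm{loc}}(\inter\Omega)$.
\end{thm}
\proof
By (M2), it suffices to treat a ball $B(u_0,r)$ with $\overline B(u_0,4r)\subset\inter\Omega$. Extend $\psi$ to $\partial\Omega$ by lower semicontinuity, and by $+\infty$ outside $\Omega$. Put $B'=\overline B(u_0,2r)$ and $\gamma=\ind_\Omega(1+|\nabla f|)\,du$. Comparison with the zero function gives $\int\psi\leq C$. Since $\psi$ is convex and nonnegative, $\psi+|\nabla\psi|\leq C$ on $B(u_0,3r)$, and so $\Delta\psi(B')\leq C$.

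\noindent\textbf{Step 1: the variational inequality.} Let $\Theta=(\ell-\psi)_+/h$, with $\ell=\max_j\ell_j$, be given by Proposition \ref{prop:test} for some compact set $E\subset B(u_0,r)$. Each $\ell_j$ is positive at a point of $E$ and is bounded above by $\psi+n+1$. Hence $|\nabla\ell|\leq C$. For $0\leq s\leq h$, the function $\psi+s\Theta$ is a competitor in \eqref{eq:RC}, so that
\[
0\leq\int_\Omega\big((\nabla\psi-u)\cdot\nabla\Theta+\Theta\big)f\,du .
\]
On $\{\Theta>0\}$ we have $\nabla\psi=\nabla\ell-h\nabla\Theta$, and elsewhere $\nabla\Theta=0$ almost everywhere. Thus $\nabla\psi\cdot\nabla\Theta\leq\nabla\ell\cdot\nabla\Theta$. Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $1$ on $B'$ and supported in $B(u_0,3r)$. With $f_1=f-\lambda\zeta\geq0$, we obtain
\begin{equation}\label{eq:split}
0\leq\lambda\int\zeta\,\nabla\psi\cdot\nabla\Theta+\int f_1\nabla\ell\cdot\nabla\Theta-\int f\,u\cdot\nabla\Theta+\int f\Theta .
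\end{equation}

We integrate the first three terms by parts, boundary values being understood as traces. The first integral equals $-\int\zeta\Theta\,d\Delta\psi-\int\Theta\,\nabla\zeta\cdot\nabla\psi$. For the second, note that every nonnegative $k\in W^{1,1}(\inter\Omega)$ satisfies
\[
\int_\Omega\nabla\ell\cdot\nabla k\leq\|\nabla\ell\|_\infty\int_{\partial\Omega}k\,d\mathcal H^{n-1},
\]
as one sees by mollifying the convex function $\ell$. We use this with $k=f_1\Theta$. The third integral is handled by the divergence theorem. Since $f\leq\Lambda$, inequality \eqref{eq:split} gives
\[
\int_{B'}\Theta\,d\Delta\psi\leq C\int\Theta\,d\gamma+C\int_{\partial\Omega}\Theta\,d\mathcal H^{n-1}.
\]

The trace of $\Theta$ is at most $n+1$ and vanishes outside $\bigcup_iG_i$. Each $G_i$ contains a point of $E$, at distance at least $3r$ from $\partial\Omega$, and contains the cone joining this point to $G_i\cap\partial\Omega$. Hence $\mathcal H^{n-1}(G_i\cap\partial\Omega)\leq n|G_i|/(3r)$. Put $a=\int_{B'}\Theta\,du$. Items $(i)$ and $(iii)$ of Proposition \ref{prop:test} now give, for $t\geq1/2$,
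\begin{equation}\label{eq:RCup}
\int_{B'}\Theta\,d\Delta\psi\leq Ce_t(\gamma)+Cta .
\end{equation}

\noindent\textbf{Step 2: absorption.} Fix $t\geq1/2$. Let $H=\Sigma\cup\{u\in A:\tr D^2\psi(u)>T\}$, and take $E\subset H\cap B(u_0,r)$. By Lemmas \ref{lem:sing} and \ref{lem:prop}, $\Delta\psi\geq(n+1)^{-1}T\,du$ on $E_0\cap B'$. The left-hand side of \eqref{eq:RCup} is therefore at least $(n+1)^{-1}T(a-(n+1)\ep)$. It is also at least $\frac12\Delta\psi(E)$. So, for a constant $C_*$ independent of $t$, $T$, $E$ and $\ep$,
\[
\Delta\psi(E)+T\big(a-(n+1)\ep\big)\leq C_*e_t(\gamma)+C_*ta .
\]
Choose $T=C_*t$, let $\ep\to0$ and take the supremum over $E$. By Lemma \ref{lem:sing},
\[
e_{C_*t}\big(\ind_{B(u_0,r)}\Delta\psi\big)\leq\Delta\psi\big(H\cap B(u_0,r)\big)\leq C_*e_t(\gamma).
\]
For $t<1/2$, we have $e_t(\gamma)\geq|\Omega|/2$, so the left-hand side is at most $\Delta\psi(B')\leq Ce_t(\gamma)$. Property (M1) gives the majorization. The last assertion follows from (M3), because the Hessian of a convex function is controlled by its Laplacian.
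\endproof

\begin{rem}
The integrability in Theorem \ref{thm:RC} is optimal. Let $\Omega=[b,b+1]$ with $b\geq\Lambda/\lambda$, let $f$ be nondecreasing, and put $G(u)=\int_u^{b+1}f$. After an integration by parts, \eqref{eq:RC} can be minimized pointwise in $\psi'$. One finds $\psi(b)=0$ and $\psi'=u-G/f$, so that $\psi''=2+Gf'/f^2$. Thus $\psi\in W^{2,p}_{\mathrm{loc}}$ if and only if $f\in W^{1,p}_{\mathrm{loc}}$.
\end{rem}

\appendix
\section{Proofs of two technical lemmas}

\subsection{Proof of Lemma \ref{lem:sing}}
The densities are identified in \cite{McC97} for the Monge--Amp\`ere measure, and in \cite[Chapter 6]{EG92} for the Hessian measure. If $\alpha$ is a Radon measure, its singular part is concentrated on the points $u$ where $s^{-n}\alpha(B(u,s))\to\infty$ as $s\to0$.

Let $u\in\inter\Omega\setminus\Sigma$ and $\xi\in\partial\psi(u)$. For some $L$ and all small $v$,
\[
0\leq\psi(u+v)-\psi(u)-\xi\cdot v\leq\delta^2\psi(u;v)\leq L|v|^2 .
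\]
By convexity, $\partial\psi(B(u,s))\subset\overline B(\xi,4Ls)$ for small $s$. So $\pi^{-1}(B(u,s))$ lies in a ball of radius $(1+4L)s$, and $m(B(u,s))=O(s^n)$. Testing $\Delta\psi=\mathrm{div}(\nabla\psi-\xi)$ against a cutoff function supported in $B(u,2s)$ gives $\Delta\psi(B(u,s))=O(s^n)$ as well. \qed

\subsection{Proof of Lemma \ref{lem:slice}}
Let $N\subset\pi(B)\cap\inter\Omega$ be a negligible Borel set and let $e$ be a unit vector. It suffices to show that the nonnegative measure $\partial_{ee}\psi$ vanishes on $N$.

By assumption, $B\cap\pi^{-1}(N)$ is negligible. So is its image under the Lipschitz map
\[
w\mapsto\big(\pi(w)^\perp,\ e\cdot(w-\pi(w))\big)\in e^\perp\times\R .
\]
By Fubini's theorem, for almost every line $l$ parallel to $e$, the set
\[
A_l=\{e\cdot\xi:u\in N\cap l,\ \xi\in\partial\psi(u),\ u+\xi\in B\}
\]
is negligible in $\R$. Fix such a line and a point $u\in N\cap l$. The convex set $u+\partial\psi(u)$ meets the open ball $B$. If $e\cdot\partial\psi(u)$ were a nontrivial interval, then $A_l$ would contain one too. So $e\cdot\partial\psi(u)$ is a single point, and this point belongs to $A_l$.

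Now $e\cdot\partial\psi(u)$ is the subdifferential at $u$ of the restriction of $\psi$ to $l$. The second derivative of this restriction gives to $N\cap l$ a mass equal to the length of the union of these subdifferentials, which is zero. Integrating over the lines $l$ yields $\partial_{ee}\psi(N)=0$. \qed

\end{document}
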